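# The Price of Misspecification in Contextual Set Selection With Monotone Lipschitz Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly shows $k$ of $m$ options. It earns a monotone, $C$-Lipschitz function of their mean scores, which its model predicts only up to an error $\epsilon$. Yang, Sen and Sanghavi (2023) bound the regret by a $\sqrt T$ term plus a multiple of $\epsilon T$ that grows with the dimension $d$ or with $m$. We ask how small this multiple can be, in the worst case over reward functions.

The answer is a staircase. Fix $k$ and a small $\epsilon$, and let $m$ grow with $\log m\ll d\le m^{o(1)}$. Let $T=m^\alpha$, where $j<\alpha<j+1$ for an integer $1\le j\le k$. For learners that know the reward function, the minimax regret is $(1+o(1))\,C\sqrt{5k-j}\,\epsilon T$ when $k-j$ is even. When it is odd, our bounds differ by $1/(k-j)$ under the root. The lower bound uses set-dependent errors and correlated scores, but the top value $\sqrt{5k}$ persists asymptotically in $k$ without either.

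For learners that use only the scores, the best coefficient of $C\sqrt k\,\epsilon T$ valid for all $k$ is $\sqrt5$ if $\epsilon$ is known and $2+4/\sqrt{27}$ if it is not. All bounds are in expectation, and our algorithms are not computationally efficient.

## 1. Introduction

The value of a recommended slate is often not the sum of its parts. One poor item can spoil a page, and a second good item may add little to the first. At the same time, a model of how people rate single items is never exact. This paper studies the joint cost of these two facts.

Yang, Sen and Sanghavi (2023), henceforth YSS, formulate the problem as a contextual combinatorial bandit. Mean scores are within $\epsilon$ of a model, and the set reward is monotone and $C$-Lipschitz in the Euclidean norm. Their regret bound contains a term $\widetilde O(Ck\sqrt d\,\epsilon T)$ for linear models. For a general finite model class with the sum reward, the term is $\widetilde O(k\sqrt m\,\epsilon T)$. Their lower bound stops growing at $T=m/(2k)$, which leaves longer horizons open.

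A natural target for these horizons is $2C\sqrt k\,\epsilon T$, the worst-case regret of a learner who is handed the best model. For the sum reward, known algorithms approach it once $T$ is large compared with $m$ times the complexity of the model class. We show that for other rewards the target can stay out of reach until $T$ is of order $m^{k-1}$.

Our **main contributions** are the following.

- **(Hardness)** For fixed $k$ and small $\epsilon$, no learner improves on the coefficient $C\sqrt{5k-j}$ while $T\ll m^{j+1}$, up to a parity correction (Theorem 4.1). This uses set-dependent errors and correlated scores. Without either, a coefficient close to $C\sqrt{5k}$ is still unavoidable for large $k$ and $T\le e^{ck}$ (Proposition 4.3).

- **(Algorithms)** If the reward function is known and set rewards are observed, the coefficient $C\sqrt{5k-j}$ is attainable without knowing $\epsilon$. The remainder scales as $\sqrt{m^{\max(j,1)}T}$ in $m$ and $T$, up to logarithms (Theorem 6.2). If $\epsilon$ is known, the scores and the argmax oracle of YSS suffice for $C\sqrt{5k}$ (Theorem 5.1).

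- **(Role of the set reward)** A learner that ignores set rewards must pay for not knowing $\epsilon$. Its best constant valid for all $k$ rises from $\sqrt5\approx2.24$ to $2+4/\sqrt{27}\approx2.77$ (Proposition 4.4 and Theorem 6.1).

## 2. Related Work

Monotone Lipschitz set rewards with linear scores were studied by Qin et al. (2014), and Takemura et al. (2021) sharpened the regret bounds. Qin and Zhang (2026) treat general model classes with additive rewards. These works assume a correct model.

Under misspecification, Lattimore et al. (2020) show that the error is amplified by about $\sqrt d$ when there are too many arms to try. Regression-based methods amplify it by $\sqrt m$ or $\sqrt d$ (Foster and Rakhlin, 2020; Foster et al., 2020).

Amplification disappears if one competes with the policy of the best model. EXP4 (Auer et al., 2002) does so for any reward, by treating all $\binom mk$ sets as separate actions. Kale et al. (2010) and Krishnamurthy et al. (2016) reduce the cost to a polynomial in $m$ for additive rewards with set-independent scores. Theorem 4.1 shows that this reduction cannot extend to monotone Lipschitz rewards.

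Closest in spirit is the work of Amortila et al. (2024). They remove amplification, up to a constant, in regression under covariate shift and in reinforcement learning, and they leave their optimal constant open. Bousquet et al. (2019) find the optimal constant for density estimation. We know of no earlier sharp constant for nonlinear set rewards.

Our algorithms use established tools. Algorithm 1 combines defensive forecasting (Vovk et al., 2005) with counterfactual counts (Xu and Zeevi, 2020). Algorithm 2 uses the duality between worst-case regret and the information ratio (Russo and Van Roy, 2016; Lattimore and György, 2021; Xu and Zeevi, 2023). Its analysis groups hypotheses by a short label, as in Dong and Van Roy (2018). The new ingredients are the hard instances and the second-moment arguments that match them.

## 3. Problem Setting

There are $m\ge2$ arms and $T\ge2$ rounds. In round $t$ the environment chooses a context $c_t$ and a feedback distribution for every $k$-subset of $[m]$. These choices may depend on the past.

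The learner sees $c_t$ and plays a $k$-set $S_t$. It observes scores $\widetilde r_t(i)\in[0,1]$ for $i\in S_t$, and a set reward $\widetilde R_t\in[0,C\sqrt k]$. As in the problem statement of YSS, only the means of the feedback are constrained. We write $r_t(i,S)$ for the mean score of arm $i$ when $S$ is played, and $r_t(S)$ for the vector of these means.

### 3.1. Misspecified Model

**Assumption 3.1.** The learner knows a finite class $\mathcal G$ of maps from contexts to $[0,1]^m$. For some $g^*\in\mathcal G$ and $\epsilon\in[0,1]$,
$$|r_t(i,S)-g^*(c_t)_i|\le\epsilon\qquad\text{for all }t,\ S\text{ and }i\in S.$$

In the *linear model*, $g^*(c_t)_i$ is replaced by $\theta_*^\top\mathbf x_t(i)$, where both vectors lie in the unit ball of $\mathbb R^d$. Taking a $1/T$-net of parameters and clipping the predictions reduces this to Assumption 3.1 with $\log|\mathcal G|\le d\log(3T)$. The error grows by at most $1/T$, so all our upper bounds apply.

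### 3.2. Set Reward Function

The mean set reward is $f(r_t(S),S)\in[0,C\sqrt k]$, where $f$ may depend on the context. Arguments of $f$ are clipped to $[0,1]$. Write $\|a\|_S^2=\sum_{i\in S}a_i^2$.

**Assumption 3.2.** Each $f(\cdot,S)$ is nondecreasing and $C$-Lipschitz for $\|\cdot\|_S$. Equivalently,
$$f(a,S)-f(b,S)\le C\|(a-b)_+\|_S.\tag{1}$$

The sum reward has $C=\sqrt k$. An oracle returns $\mathcal O(a)\in\arg\max_Sf(a,S)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_Sf(r_t(S),S)-f(r_t(S_t),S_t)\Big].$$

A learner is *score-only* if it ignores $\widetilde R_t$. Both C²UCB (Qin et al., 2014) and the known-$\epsilon$ algorithm of YSS are score-only.

## 4. The Hardness of Nonlinear Set Rewards

Every instance in this section has a single context and noiseless set rewards. Its errors vary with the round but are fixed in advance. The learner may know $f$.

### 4.1. Regret Lower Bound

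Let $v_n=n$ for even $n\ge0$, and $v_n=n-1/n$ for odd $n$.

**Theorem 4.1 (Lower Bound).** *Let $0\le j<k\le m$ and $0<\epsilon\le1/(8k)$. There are a class with $|\mathcal G|\le\binom mk$ and a reward $f$ such that every learner, even one that knows $\epsilon$, has on some instance*
$$R(T)\ge C\sqrt{4k+v_{k-j}}\;\epsilon T\left(1-T\binom k{j+1}\Big(\frac km\Big)^{j+1}\right).$$
*In the linear model with $d\ge2$, the same bound holds after division by $1+k\sqrt{8\log m/(d-1)}$.*

*Remark 4.2.* For even $k-j$ the square root equals $\sqrt{5k-j}$. Taking $j=k-2$ shows that, for fixed $k\ge2$, no learner matches the policy of $g^*$ while $T\ll m^{k-1}$.

**Proof Sketch:** A hidden set has means $\frac12+2\epsilon$ when it is played whole. On sets that contain at most $j$ of its arms, all scores look like fair coins. A hidden arm then has mean exactly $\frac12$, at squared distance $4\epsilon^2$ from the target. An ordinary arm has room to fluctuate by $\pm\epsilon$, which makes its average squared distance $5\epsilon^2$. A sum does not notice this fluctuation, but a Lipschitz reward can. The total is $4j+5(k-j)$ in units of $\epsilon^2$.

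The construction uses set-dependent errors and correlated scores. The constant $\sqrt5$ needs neither.

**Proposition 4.3 (Independent Scores).** *Let $0<\eta\le1/10$, $m=\lceil2k/\eta^2\rceil$, $0<\epsilon\le1/(2\sqrt m)$ and $q=e^{-\eta^2k/41}$. There is a family of linear instances with $d=m+1$, set-independent errors and independent Bernoulli scores, such that every learner has on one of them*
$$R(T)\ge C\sqrt{(5-10\eta)k}\;\epsilon T\,\big(1-(T+1)q\big).$$
*For score-only learners, the last factor can be replaced by $1-2q$ for every $T$.*

### 4.2. The Cost of Ignoring Set Rewards

**Proposition 4.4.** *Let $0<\eta\le1/10$, $m=k+\lceil2k/\eta\rceil$ and $0<\epsilon\le1/4$. There are features in $\mathbb R^2$, a reward $f$ and a well-specified instance with the following property. If a score-only learner has regret $R_0(T)$ on this instance, then on some $\epsilon$-misspecified instance with the same features and reward,*
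$$R(T)\ge(1-e^{-k/4})\Big(2-3\eta+\frac{4(1-1/k)}{\sqrt{27}}\Big)\Big(C\sqrt k\,\epsilon T-\frac{R_0(T)}\eta\Big).$$
*Errors are set-independent and scores are independent.*

Thus sublinear regret under a correct model forces a constant arbitrarily close to $2+4/\sqrt{27}$ when $k$ is large.

## 5. Known Misspecification Level $\epsilon$

Both of our algorithms use the hypothesis set $\mathcal M=\mathcal G\times\{1/T,2/T,\dots,1\}$. A hypothesis $M=(g,\rho)$ asserts that the mean of arm $i$ lies in $[g_i-\rho,g_i+\rho]$, where $g_i=g(c_t)_i$. Let $\rho_*$ be the least grid value that is at least $\epsilon$. Then $M^*=(g^*,\rho_*)$ is true, and $\rho_*\le\epsilon+1/T$.

**Algorithm.** Set
$$\Lambda=4k\log(4|\mathcal M|),\qquad\eta_0=\min\Big\{1,\sqrt{\tfrac{\Lambda}{kT}}\Big\},\qquad\gamma=\sqrt{\tfrac{\Lambda}{mT\log T}}.$$
For a forecast $h\in[0,1]$ of arm $i$, let $\bar h$ be its projection onto $[g_i-\rho,g_i+\rho]$. Each hypothesis supplies four *tests* $\lambda_i(h)$:
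$$\bar h-h,\qquad g_i-h,\qquad-\eta_0,\qquad-\eta_0\Big(\frac{\bar h-g_i+\rho}{2\rho}\Big)^2.\tag{2}$$
Each test is continuous in $h$ and takes values in $[-1,1]$.

> **Algorithm 1** (input: a shift $s\ge0$). Give each of the $4|\mathcal M|$ tests the weight $w_\lambda=1$. In each round:
>
> 1. For each arm $i$, let $h_i\in[0,1]$ be a zero of $F_i=\sum_\lambda w_\lambda\lambda_i$. If there is none, take $h_i=1$ when $F_i>0$ and $h_i=0$ when $F_i<0$.
> 2. For $l=1,\dots,T$, compute $S^l=\mathcal O(h+s\mathbf 1+b^l)$. Here $b_i^l=\gamma T/(1+n_i^{l-1})$, and $n_i^{l-1}$ counts the sets among $S^1,\dots,S^{l-1}$ that contain $i$.
> 3. Play $S_t=S^l$ for a uniformly random $l$.
> 4. Multiply each $w_\lambda$ by $1+\frac1{2k}\sum_{i\in S_t}\lambda_i(h_i)(\widetilde r_t(i)-h_i)$.

The algorithm is score-only and accesses $f$ only through the oracle. It enumerates $\mathcal G$, which takes time exponential in $d$ for linear models.

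**Regret Analysis.**

**Theorem 5.1.** *Algorithm 1 with $s=2\rho_*$ has*
$$R(T)\le C\sqrt{5k}\,\epsilon T+O\Big(C\sqrt{kmT\log T\,\log(|\mathcal G|T)}\Big).$$

By Proposition 4.3, no score-only learner can replace $\sqrt5$ by a smaller constant for all $k$, whatever its $o(T)$ remainder.

**Proof Intuition:** The first test keeps $h$ close to the true interval, so $h+2\epsilon$ is nearly optimistic. The next two tests ensure that, on played arms, $h-r$ has mean square at most about $\epsilon^2$ and mean at most about zero. The mean square of $h+2\epsilon-r$ is therefore at most about $5\epsilon^2$.

## 6. Unknown Misspecification Level $\epsilon$

### 6.1. Algorithm

Without set rewards, we run Algorithm 1 with $s=0$. With set rewards and a known $f$, we solve a zero-sum game in each round. Fix $j\in\{0,\dots,k\}$ and put
$$A=\binom mj(\log_24T)^j,\qquad W=C\sqrt k\Big(\sqrt m\log T+2\sqrt{A(1+\log AT)}\Big),\qquad\Gamma=W\sqrt{\frac T{\log|\mathcal M|}}.$$

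Randomly round the scores and $\widetilde R_t/(C\sqrt k)$ to bits with the same means. The feedback is then a vector $o\in\{0,1\}^{k+1}$. For $M=(g,\rho)$, let $U(M)=\max_Sf(g+\rho\mathbf 1,S)$. Given the context and a distribution $\nu$ on $\mathcal M$ with full support, the game is as follows.

- The learner picks a set $S$ and, for each $o$, a distribution $\nu_o\ge\nu/T$ on $\mathcal M$.
- The opponent picks $M=(g,\rho)$ and laws $P=(P_S)_S$ of $o$. Their score means must satisfy $|r_i(S)-g_i|\le\rho$, and the last bit must have mean $f(r(S),S)/(C\sqrt k)$.
- The learner pays
$$U(M)-f(r(S),S)-C\sqrt{5k-j}\,\rho-\Gamma\,\mathbb E_{o\sim P_S}\log\frac{\nu_o(M)}{\nu(M)}.\tag{3}$$

> **Algorithm 2** (input: $j$). Start with the uniform distribution $\nu$. In each round, draw $(S,(\nu_o)_o)$ from an optimal mixed strategy of the game. Play $S$, observe $o$, and replace $\nu$ by $\nu_o$.

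### 6.2. Regret Analysis

**Theorem 6.1 (Scores Only).** *For every $\epsilon$, Algorithm 1 with $s=0$ has*
$$R(T)\le\Big(2+\frac4{\sqrt{27}}\Big)C\sqrt k\,\epsilon T+O\Big(C\sqrt{kmT\log T\,\log(|\mathcal G|T)}\Big).$$

The constant matches Proposition 4.4. For the sum reward, the bound has the $\sqrt T$ term of Corollary 6.3 of YSS, up to logarithms, and has no factor $\sqrt m$ in its linear term.

**Theorem 6.2 (With Set Rewards).** *For every $\epsilon$, Algorithm 2 has*
$$R(T)\le C\sqrt{5k-j}\,\epsilon T+O\Big(C\sqrt{k(m+A)T\log(|\mathcal G|T)}\,\log(AT)\Big).$$

Let $R^*(T)$ be the minimax regret in the linear model, in the worst case over features and rewards, for learners that know $f$.

**Corollary 6.3 (The Staircase).** *Fix $k$, $0<\epsilon\le1/(8k)$ and a non-integer $\alpha>1$, and put $j=\min\{\lfloor\alpha\rfloor,k\}$. Let $m\to\infty$ with $T=\lceil m^\alpha\rceil$, $d=m^{o(1)}$ and $d/\log m\to\infty$. Whether or not $\epsilon$ is known,*
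$$\sqrt{4k+v_{k-j}}-o(1)\le\frac{R^*(T)}{C\epsilon T}\le\sqrt{5k-j}+o(1).$$

The two sides agree when $k-j$ is even. We do not determine the exact value for odd $k-j$.

**Proof Intuition for Theorem 6.2:** By duality, it suffices to analyze posterior sampling against any prior. We compare the sampled hypothesis with others that nearly agree with it on $j$ arms of its preferred set. These typically carry mass about $m^{-j}$ or more. So either the round reveals about $m^{-j}$ units of information, or one of them predicts the feedback well. In the second case, the $j$ shared arms contribute $4\epsilon^2$ each and the other arms contribute $5\epsilon^2$ each.

## A. Proofs for Section 4

Each proof draws an instance at random before play begins and bounds the average regret. Some fixed instance then satisfies the bound. We use the rewards
$$f_{u,L}(r,S)=C\big(L-\|(u\mathbf 1-r)_+\|_S\big)_+,$$
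which satisfy Assumption 3.2 and take values in $[0,CL]$.

### A.1. Proof of Theorem 4.1

**The instance.** Let $n=k-j$. Draw a uniformly random $k$-set $H$. Independently for each round, draw $\sigma\in\{-1,1\}^n$ uniformly among the vectors with exactly $\lfloor n/2\rfloor$ positive entries. The average entry $\bar\sigma$ is $0$ for even $n$ and $-1/n$ for odd $n$. The vector $y=\sigma-\bar\sigma\mathbf 1$ satisfies
$$\mathbb Ey=0,\qquad\sum_ly_l=0,\qquad\sum_ly_l^2=v_n,\qquad y_l\le2.$$

Let $g_H(i)=\frac12+\epsilon$ for $i\in H$ and $g_H(i)=\frac12-\epsilon\bar\sigma$ otherwise. The class $\mathcal G$ consists of these functions. The reward is $f_{u,L}$ with $u=\frac12+2\epsilon$ and $L=\epsilon\sqrt{4k+v_n}$.

If $|S\cap H|>j$, the scores are independent Bernoulli variables with means $g_H(i)+\epsilon$. In particular, the set $H$ earns the largest possible reward $CL$.

If $|S\cap H|\le j$, give the first $n$ arms of $S\setminus H$ the means $\frac12+\epsilon y_l$. Give all other arms of $S$ the mean $\frac12$. Every mean $r_i$ is within $\epsilon$ of $g_H(i)$. The score vector $Y\in\{0,1\}^S$ has the law
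$$\Pr(Y)=2^{-k}\Big(1+\sum_{i\in S}(2r_i-1)(2Y_i-1)\Big).\tag{4}$$
This is nonnegative because $\sum_i|2r_i-1|\le2\epsilon n\le1$. It sums to one and has means $r_i$.

**Small overlaps reveal nothing.** When $|S\cap H|\le j$,
$$\|(u\mathbf 1-r)_+\|_S^2=\epsilon^2\Big(4j+\sum_l(2-y_l)^2\Big)=L^2,$$
so the set reward is zero. Since (4) is affine in $r$, its average over $\sigma$ is uniform.

Couple the real run with a dummy run that always receives fair coins and zero reward. The two agree until a set with overlap above $j$ is played. The dummy sets are independent of $H$, so each has overlap above $j$ with probability at most $\binom k{j+1}(k/m)^{j+1}$. If none does, the regret is $CLT$. Regret is always nonnegative, and a union bound gives the first claim.

**Linear features.** Let $\iota=\sqrt{8\log m/(d-1)}$. There are unit vectors $a_1,\dots,a_m\in\mathbb R^{d-1}$ with $|a_i^\top a_{i'}|\le\iota$ for $i\ne i'$. Indeed, by Hoeffding's inequality a pair of normalized random sign vectors fails this with probability at most $2m^{-4}$. Take
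$$\mathbf x(i)=\tfrac1{\sqrt2}(1,a_i),\qquad\theta_H=\sqrt2\Big(\tfrac12-\epsilon\bar\sigma,\ \epsilon(1+\bar\sigma)\sum_{i\in H}a_i\Big).$$
Then $\|\theta_H\|^2\le2\big((5/8)^2+(1/8)^2\big)<1$ and $|\theta_H^\top\mathbf x(i)-g_H(i)|\le k\iota\epsilon$. Running the construction with $\epsilon/(1+k\iota)$ in place of $\epsilon$ proves the second claim. ∎

### A.2. Proof of Proposition 4.3

Declare each arm *high* independently with probability $\eta$. Given these types, draw the means independently across arms and rounds.

- An ordinary arm has $g_i=\frac12$. Its mean is $\frac12\pm\epsilon$ with equal probabilities.
- A high arm has $g_i=\frac12+(1-2\eta)\epsilon$. Its mean is $g_i+\epsilon$ with probability $\eta$ and $g_i-\epsilon$ otherwise.

Both means average to $\frac12$, so the scores are independent fair coins whatever the types are. The model is linear with $\mathbf x(i)=(1,e_i)/\sqrt2$ and $\theta_*=\sqrt2(\frac12,\,g-\frac12\mathbf 1)$. Its norm satisfies $\|\theta_*\|^2\le\frac12+2m\epsilon^2\le1$.

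Use $f_{u,L}$ with $u=\frac12+2(1-\eta)\epsilon$ and $L=\epsilon\sqrt{(5-10\eta)k}$. In each round, the number of arms with mean $u$ is binomial with expectation at least $2k$. By the Chernoff bound, the optimal reward equals $CL$ with probability at least $1-e^{-k/4}\ge1-q$.

Consider the dummy run in which all set rewards are replaced by zero. Its set $S_t$ is independent of the types and of the current means. The variables $(u-r_i)_+^2/\epsilon^2$ for $i\in S_t$ are therefore independent. They lie in $[0,9]$ and have mean at least $4(1-\eta)^2+(1-\eta)\ge5-9\eta$. By Hoeffding's inequality, $S_t$ has positive reward with probability at most $e^{-2\eta^2k/81}\le q$.

With probability at least $1-Tq$, the real run thus equals the dummy run and earns nothing. This gives the first bound. For a score-only learner the two runs always agree, so its expected reward per round is at most $CLq$. ∎

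### A.3. Proof of Proposition 4.4

Let $S_0=[k]$. Its arms have feature $e_1$, and all other arms have feature $e_2$. Define
$$f(r,S_0)=C\Big(\tfrac{\sqrt k}2-\big\|(\tfrac12\mathbf 1-r)_+\big\|_{S_0}\Big),\qquad f(r,S)=C\sqrt k\Big(\tfrac1k\sum_{i\in S}r_i-\eta\epsilon\Big)_+\quad(S\ne S_0).$$
Scores are independent Bernoulli variables. In the well-specified instance all means equal $\frac12$. The expected number of rounds with $S_t\ne S_0$ is then $R_0(T)/(C\sqrt k\,\eta\epsilon)$.

In the misspecified instance, the arms outside $S_0$ are high arms as in A.2. An arm of $S_0$ has $g_i=\frac12-\frac\epsilon3$. Independently in each round, its mean is $g_i-\epsilon$ with probability $\frac13$ and $g_i+\epsilon$ otherwise. Both parameter vectors have norm at most one. The scores are again independent fair coins, so a score-only learner's actions have the same law in both cases.

With probability at least $1-e^{-k/4}$, some set disjoint from $S_0$ earns $C\sqrt k(\frac12+(2-3\eta)\epsilon)$. Independently, $S_0$ earns $C(\frac{\sqrt k}2-\frac{4\epsilon}3\sqrt Z)$, where $Z\sim\mathrm{Bin}(k,\frac13)$.

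For $x\ge0$ we have $\sqrt x\ge1+\frac{x-1}2-\frac{(x-1)^2}2$. Applying this to $x=3Z/k$ gives $\mathbb E\sqrt Z\ge\sqrt{k/3}\,(1-1/k)$. Each play of $S_0$ therefore has expected regret at least
$$(1-e^{-k/4})\Big(2-3\eta+\frac{4(1-1/k)}{\sqrt{27}}\Big)C\sqrt k\,\epsilon.$$
Multiplying by the expected number of such plays proves the claim. ∎

## B. Proofs of Theorems 5.1 and 6.1

Put $N=kT$ and $\rho=\rho_*$. Let $g$ and $\bar h$ refer to the true hypothesis $M^*$, and let $\xi=\bar h-h$. On played arms, write $r$ for $r_t(i,S_t)$. For an array $x$, define
$$\langle x\rangle=\mathbb E\sum_{t=1}^T\sum_{i\in S_t}x_{t,i},\qquad[x]=\langle x^2\rangle^{1/2}.$$

**Lemma B.1.** *Every test satisfies $\langle2\lambda(r-h)-\lambda^2\rangle\le\Lambda$.*

*Proof.* Step 1 ensures $F_i(h_i)(y-h_i)\le0$ for every $y\in[0,1]$. Hence the total weight never increases.

Write the multiplier of a given test as $1+Z_t$. Then $|Z_t|\le\frac12$, and $Z_t^2\le\frac1{4k}\sum_{i\in S_t}\lambda_i^2$ by Cauchy–Schwarz. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain $\sum_t(Z_t-Z_t^2)\le\log(4|\mathcal M|)$. Multiply by $4k$ and take expectations. ∎

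**Lemma B.2.** *For any shift,*
$$[\xi]\le\sqrt\Lambda,\qquad[h+2\rho-r]\le\rho\sqrt{5N}+\sqrt\Lambda,\qquad[(h-r)_+]\le\tfrac4{\sqrt{27}}\rho\sqrt N+4\sqrt\Lambda.$$

*Proof.* We apply Lemma B.1 to the four tests of $M^*$. Since $r\in[g-\rho,g+\rho]$, we have $\xi(r-h)\ge\xi^2$. The first test therefore gives the first claim. The second test gives
$$[h-r]^2\le[g-r]^2+\Lambda\le\rho^2N+\Lambda.$$

Let $z=\bar h-g+\rho\in[0,2\rho]$ and $q=(z/2\rho)^2$. The last two tests give
$$\langle h-r\rangle\le\sqrt{N\Lambda},\qquad\langle q(h-r)\rangle\le\sqrt{N\Lambda}.$$
(If $\Lambda>N$, both are trivial.) Hence
$$[h+2\rho-r]^2\le5\rho^2N+4\rho\sqrt{N\Lambda}+\Lambda\le(\rho\sqrt{5N}+\sqrt\Lambda)^2.$$

For the last claim, bound the convex function $r\mapsto(\bar h-r)_+^2$ by its chord on $[g-\rho,g+\rho]$:
$$(\bar h-r)_+^2\le z^2\,\frac{g+\rho-r}{2\rho}=z^2\Big(1-\frac z{2\rho}\Big)+2\rho q\,(h-r+\xi).$$
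The first term is at most $16\rho^2/27$, and $\langle q\xi\rangle\le\sqrt{N\Lambda}$. Thus
$$[(\bar h-r)_+]^2\le\tfrac{16}{27}\rho^2N+4\rho\sqrt{N\Lambda}\le\Big(\tfrac4{\sqrt{27}}\rho\sqrt N+3\sqrt\Lambda\Big)^2.$$
The triangle inequality and the bound on $[\xi]$ finish the proof. ∎

**Proof of the theorems.** Let $s\in\{0,2\rho\}$. Fix a round and an optimal set $S^*$. Arm $i$ is played with probability $p_i=n_i^T/T$. The bonuses satisfy
$$b_i^l\ge\frac\gamma{p_i+1/T},\qquad\frac1T\sum_l\sum_{i\in S^l}b_i^l\le\gamma m(1+\log T).$$

We have $r_t(i,S^*)\le g_i+\rho\le h_i+|\xi_i|+2\rho$, and $(|\xi_i|-b)_+\le\xi_i^2/(4b)$ for $b>0$. Write $u^l=h+s\mathbf 1+b^l$. By (1) and the optimality of $S^l$ for $u^l$,
$$f(r_t(S^*),S^*)\le f(u^l,S^l)+C\sqrt k\,(2\rho-s)+\frac C{4\gamma}\sum_{i\in S^*}\Big(p_i+\frac1T\Big)\xi_i^2.$$
A second use of (1) gives
$$f(u^l,S^l)-f(r_t(S^l),S^l)\le C\|(h+s\mathbf 1-r_t(S^l))_+\|_{S^l}+C\sum_{i\in S^l}b_i^l.$$

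Add these inequalities, average over $l$ and sum over rounds. Using $\mathbb E\sum_{t,i}p_i\xi_i^2=[\xi]^2\le\Lambda$, $|\xi_i|\le1$ and Cauchy–Schwarz, we get
$$R(T)\le C\sqrt k(2\rho-s)T+C\sqrt T\,[(h+s-r)_+]+\frac{C(\Lambda+k)}{4\gamma}+C\gamma mT(1+\log T).$$
The last two terms are $O(C\sqrt{mT\Lambda\log T})$. Lemma B.2 and $\rho\le\epsilon+1/T$ now give Theorem 5.1 for $s=2\rho$ and Theorem 6.1 for $s=0$. ∎

## C. Remaining Proofs for Section 6

### C.1. One Round Against a Prior

Fix the context and any distribution of the opponent's move $(M,P)$. Discard hypotheses of probability zero. For $M=(g,\rho)$, write $\ell_i(M)=g_i-\rho$ and $S(M)=\mathcal O(g+\rho\mathbf 1)$.

Draw $M'=(g',\rho')$ with the law of $M$, independently of $(M,P)$. Put $S'=S(M')$ and $\ell_i'=\ell_i(M')$. For each fixed set $S$, define
$$\bar P_S=\mathbb E P_S,\qquad P_S^M=\mathbb E[P_S\mid M],\qquad h_i(S)=\mathbb E\,r_i(S).$$
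Let $D(M,M')$ be the total variation distance between $P_{S'}^M$ and $\bar P_{S'}$, and let $\bar D^2=\mathbb ED^2$. The mean $\mu_i$ of score $i\in S'$ under $P_{S'}^M$ satisfies
$$\mu_i\ge\ell_i(M),\qquad|\mu_i-h_i(S')|\le D(M,M').\tag{5}$$

**Lemma C.1.** $\ \mathbb E\big[U(M)-f(r(S'),S')-C\sqrt{5k-j}\,\rho\big]\le W\bar D+4Ck/T.$

*Proof.* **Step 1: a threshold for each arm.** We find constants $\tau_i\in[0,1]$ such that the quantities $\zeta_i=(\ell_i'-\tau_i)_++(\tau_i-h_i(S'))_+$ satisfy
$$\mathbb E\sum_{i\in S'}\zeta_i\le\frac kT+\sqrt{mk}\,\bar D\log T.\tag{6}$$

Let $p_i=\Pr(i\in S')$, and choose $\tau_i$ arbitrarily if $p_i=0$. Otherwise define, for $x\in[0,1]$,
$$a(x)=\Pr(\ell_i'>x\mid i\in S'),\qquad b(x)=\Pr(h_i(S')<x\mid i\in S').$$
Take $\tau_i=\sup\{x:b(x)\le a(x)\}$. Since $a$ is nonincreasing and $b$ is nondecreasing,
$$\mathbb E[\zeta_i\mid i\in S']=\int_0^1\min\{a(x),b(x)\}\,dx.$$

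Let $\sigma_i^2=\mathbb E[D^2\mid i\in S(M)\cap S']$. Suppose $x<y$ both lie in the level set $\{\min(a,b)\ge v\}$. Conditionally on $i\in S(M)\cap S'$, the hypotheses $M$ and $M'$ are independent and identically distributed. So with conditional probability at least $v^2$, both $\ell_i(M)>y$ and $h_i(S')<x$ hold. By (5), this forces $D>y-x$.

The level set therefore has length at most $\min\{1,\sigma_i/v\}$. Integrating over $v\in(0,1)$ gives $\mathbb E[\zeta_i\mid i\in S']\le1/T+\sigma_i\log T$. Finally, $\sum_ip_i=k$ and $\sum_ip_i^2\sigma_i^2\le k\bar D^2$. Cauchy–Schwarz gives (6).

**Step 2: a similar hypothesis that predicts the feedback.** Let $K(M)$ be the first $j$ arms of $S(M)$, and let
$$z_i(M)=\max\{\tau_i-\ell_i(M),\,1/T\}\in[1/T,2].$$
Label $M$ by the set $K(M)$ and the integers $\lfloor\log_2(Tz_i(M))\rfloor$ for $i\in K(M)$. There are at most $A$ labels.

Let $E(M')$ be the set of hypotheses that have the label of $M'$ and radius at most $\rho'$. Let $w(M')$ be its probability, and let $D_*(M')=\min_{M\in E(M')}D(M,M')$. Then $D_*^2\le\mathbb E[D^2\mid M']/w$.

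Within one label, the hypotheses with $w\le v$ form an initial segment in order of radius, and its total mass is at most $v$. Hence $\Pr(w\le v)\le Av$. With $v_0=1/(AT)$, integrating this tail bound gives $\mathbb E[\mathbf 1\{w>v_0\}/w]\le A(1+\log AT)$. Splitting at $v_0$ and applying Cauchy–Schwarz,
$$\mathbb ED_*\le\frac1T+\bar D\sqrt{A(1+\log AT)}.\tag{7}$$

**Step 3: second moments.** Fix $M'$ and a hypothesis $M^\circ\in E(M')$ that attains $D_*$. In this step, $\mathbb E^\circ$ averages over $P$ given $M=M^\circ$. Write $r_i=r_i(S')$, $\mu_i=\mathbb E^\circ r_i$ and $u_i'=\ell_i'+2\rho'$. Under $\mathbb E^\circ$, each $r_i$ lies in $[\ell_i(M^\circ),\ell_i(M^\circ)+2\rho']$, so its variance is at most $\rho'^2$.

For any $i\in S'$, (5) gives $u_i'-\mu_i\le2\rho'+\zeta_i+D_*$. Also $\mathbb E^\circ(2\rho'+\mu_i-r_i)^2\le5\rho'^2$. Therefore
$$\sqrt{\mathbb E^\circ(u_i'-r_i)_+^2}\le\sqrt5\,\rho'+\zeta_i+D_*.\tag{8}$$

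Now let $i\in K(M')$, and put
$$z=z_i(M'),\qquad\delta=(\tau_i-h_i(S'))_++D_*,\qquad X=r_i+\delta-\tau_i.$$
By (5), $\mathbb E^\circ X\ge0$. Moreover $X\in[-x,2\rho'-x]$, where $x=\tau_i-\ell_i(M^\circ)-\delta$. Since the labels agree, $x\le z_i(M^\circ)\le2z$. The definition of $z$ gives
$$u_i'-r_i\le(2\rho'-z-X)+\zeta_i+D_*+1/T.$$

We claim that $\mathbb E^\circ(2\rho'-z-X)_+^2\le4\rho'^2$. If $x\le0$, then $X\ge0$ and the claim is immediate. Otherwise $0<x\le2\rho'$, because $\mathbb E^\circ X\ge0$. Replacing $z$ by $x/2$ can only increase the expectation.

The resulting function of $X$ is convex and nonincreasing. Bounding it by its chord shows that its expectation is at most that under the mean-zero law on $\{-x,\,2\rho'-x\}$. This in turn is at most
$$(2\rho'-x/2)^2+x(2\rho'-x)=4\rho'^2-\tfrac34x^2,$$
which proves the claim. Consequently, for $i\in K(M')$,
$$\sqrt{\mathbb E^\circ(u_i'-r_i)_+^2}\le2\rho'+\zeta_i+D_*+1/T.\tag{9}$$

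Use (9) on the $j$ arms of $K(M')$ and (8) on the other $k-j$ arms. By (1), Jensen's inequality and the triangle inequality,
$$U(M')-\mathbb E^\circ f(r(S'),S')\le C\Big(\rho'\sqrt{5k-j}+\sum_{i\in S'}\zeta_i+\sqrt k\,(D_*+1/T)\Big).$$

**Step 4: conclusion.** The normalized set reward is the mean of the last feedback bit. So, for the fixed set $S'$, replacing $\mathbb E^\circ$ by the unconditional average over $P$ changes the mean reward by at most $C\sqrt k\,D_*$.

Now average over $M'$, which has the law of $M$. The left side of the lemma is at most
$$C\Big(\mathbb E\sum_{i\in S'}\zeta_i+\sqrt k\,(2\,\mathbb ED_*+1/T)\Big).$$
Substituting (6) and (7) completes the proof. ∎

### C.2. Proof of Theorem 6.2

A zero-sum game with compact metric strategy spaces and a continuous payoff has a value and optimal mixed strategies (Glicksberg, 1952). This applies to (3), since the constraint $\nu_o\ge\nu/T$ keeps the logarithm continuous. It therefore suffices to answer each mixed strategy of the opponent.

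Play $S'$ as in C.1. Let $\nu_o$ be $(1-1/T)$ times the posterior of $M$ given $(S',o)$, plus $\nu/T$. Since $S'$ is independent of $M$, Pinsker's inequality gives
$$\mathbb E\log\frac{\nu_o(M)}{\nu(M)}\ge\log\Big(1-\frac1T\Big)+I(M;o\mid S')+\mathrm{KL}(\mathrm{law}(M)\,\|\,\nu)\ge2\bar D^2-\frac2T.$$
By Lemma C.1, the value of the game is at most
$$\frac{4Ck+2\Gamma}T+\sup_{\bar D\ge0}\big(W\bar D-2\Gamma\bar D^2\big)=\frac{4Ck+2\Gamma}T+\frac{W^2}{8\Gamma}.$$

In every round, $M^*$ and the actual feedback laws form a legal move of the opponent. By monotonicity, $U(M^*)$ is at least the optimal reward. The logarithms in (3) telescope over the rounds to at most $\log|\mathcal M|$. Hence
$$R(T)\le C\sqrt{5k-j}\,\rho_*T+4Ck+\frac{TW^2}{8\Gamma}+\Gamma(2+\log|\mathcal M|).$$
Substituting $\Gamma$ and using $\rho_*\le\epsilon+1/T$ proves the theorem. ∎

### C.3. Proof of Corollary 6.3

We have $1\le j<\alpha$ and $\log|\mathcal G|=m^{o(1)}$. The remainder in Theorem 6.2, divided by $CT$, is thus at most $m^{(j-\alpha)/2+o(1)}$, which tends to zero. This gives the upper bound.

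If $j<k$, then $\alpha<j+1$, and Theorem 4.1 gives the lower bound.

If $j=k$, take $g^*\equiv\frac12$ and $f(r,S)=C\sum_{i\in S}r_i/\sqrt k$. In each round, choose a fresh uniformly random set. Its arms have mean $\frac12+\epsilon$ when that set is played, and all means equal $\frac12-\epsilon$ when any other set is played. Every learner then has average regret $2C\sqrt k\,\epsilon T\big(1-1/\binom mk\big)$. ∎
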